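\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{fullpage}

\begin{document}

\title{A Short Analysis of Wireless Scheduling with the Mean Power Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give one short, self-contained proof of three known approximation bounds for
scheduling $n$ wireless links in the SINR model with the \emph{mean power
assignment}. Against the optimum with power control, the factor is $O(\log n)$ for
bidirectional links and $O(\log n\log\log\Lambda)$ for directed links, where
$\Lambda$ is the largest ratio of two link lengths. Against the optimum with mean
power, it is $O(\log n)$. The proof works in every metric space, for any fixed path
loss exponent $\alpha>0$ and SINR threshold $\beta\geq1$. If there is noise, the
mean powers are assumed to be at least twice what the noise alone requires. The only
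tools are the triangle inequality and averaging.
\end{abstract}

\section{Introduction}

Radio transmissions that share a channel disturb one another, so a set of
communication requests usually has to be spread over several time slots. In the
\emph{SINR model}, a transmission succeeds when its signal is strong enough compared
with the noise and the sum of all the other signals in its slot. In
\emph{scheduling with power control}, or \emph{PC-scheduling}, we may choose both the
slots and the transmission powers, and we want to use as few slots as possible. The
requests, called \emph{links}, are \emph{directed} if only one of their two nodes
transmits, and \emph{bidirectional} if both do.

It is convenient if a link can compute its power from its own length. The \emph{mean
power assignment} is such a rule: the power is proportional to the square root of the
path loss along the link. This rule is known to lose little against optimal power
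control. Our purpose is to prove this by a simple argument.

\textit{Related Work.}
Fangh\"anel et al.~\cite{fkrv} showed that mean power gives a polylogarithmic
approximation for bidirectional PC-scheduling. Tonoyan~\cite{tonoyan} considered
\emph{fading metrics}, whose doubling dimension is smaller than the path loss exponent
$\alpha$. Using mean power he obtained the factor $O(\log n)$ for bidirectional
PC-scheduling, $O(\log^2n\log\log\Lambda)$ for directed PC-scheduling, and $O(\log n)$
for scheduling with the powers fixed to mean power. Here $n$ is the number of links and
$\Lambda$ is the largest ratio of two link lengths. Halld\'orsson~\cite{h}, on whose
conference paper that work builds, obtained $O(\log n)$ and $O(\log n\log\log\Lambda)$
for the first two problems. Both proofs rest on ball packing, conflict graphs, and
\emph{signal strengthening}, which splits a slot into slots with a higher SINR.

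Halld\'orsson and Mitra~\cite{hm} gave a greedy algorithm that fills one slot nearly
optimally for fixed powers such as mean power, in any metric.
Kesselheim~\cite{k12} simplified its analysis. Halld\'orsson, Holzer, Mitra and
Wattenhofer~\cite{hhmw} compared the same algorithm with optimal power control for
directed links, with a factor $O(\log\log\Lambda)$ per slot. Their argument is the
closest to ours. It first splits an optimal slot into sets of well separated links.
Each set is then divided, relative to a given link, into short links, long links that
interfere strongly, and long links that interfere weakly. The second kind needs a
counting lemma from~\cite{h}, and the other two are estimated in each dyadic length
class. Finally, in doubling dimension $m$, directed PC-scheduling has an
$O(\log\log\Lambda)$-approximation with powers $l^{\tau\alpha}$ for links of length
$l$, where $m/\alpha<\tau<1$~\cite{htprice}. This covers mean power only if
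$\alpha>2m$.

\textit{About This Paper.}
We prove the three approximation results of~\cite{tonoyan}, with the better directed
factor of~\cite{h}. The metric is arbitrary, the constants $\alpha>0$ and $\beta\geq1$
are arbitrary, and the assumption on the noise is the one made in~\cite{tonoyan}. The
factors are not new. Neither is the algorithm: in place of the coloring algorithm
of~\cite{tonoyan} we repeat the greedy algorithm of~\cite{hm}, with slightly different
weights.

What we contribute is a shorter proof of the central estimate, which bounds the
interference between a link $v$ and the longer links of an optimal slot. We group these
links by the integer part of $\log\log(2l_w/l_v)$, where $l_w$ is the length of $w$. In
each group, the link nearest to $v$ can stand in for $v$, whatever powers the optimum
uses (Lemma~\ref{L:nearest}). So each of the $O(\log\log\Lambda)$ groups contributes a
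constant. For bidirectional links, or when the optimum uses mean power, one group is
enough. We need no packing argument, conflict graph or signal strengthening, and we do
not distinguish strong from weak interferers.

The other ingredients are borrowed. Comparing a link with a nearest longer one is a
standard device; it is used for fixed powers in~\cite{kv,hm,hmdist}, and within a
dyadic length class in~\cite{hhmw}. Discarding half of an optimal slot comes
from~\cite{hm,hmdist}, and the double counting in Lemma~\ref{L:round}
from~\cite{k11,k12}. The cancellation of powers in~(\ref{E:cancel}) is from~\cite{h},
where the term $\log\log\Lambda$ already arises from doubly exponential growth of
lengths. The distance between closest endpoints is used for directed links
in~\cite{htprice}. Everything we need is proved below.

\section{The Model and Preliminaries}

\subsection{Links and Schedules}

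Let $L$ be a set of $n$ links in a metric space with distance $d$. A link $v$ has a
sender $s_v$, a receiver $r_v$ and a length $l_v=d(s_v,r_v)>0$. We put
$\Lambda=\max_{v,w}l_w/l_v$. The \emph{gap} between two links is
\[
g(v,w)=\min\{d(s_v,s_w),\,d(s_v,r_w),\,d(r_v,s_w),\,d(r_v,r_w)\}.
\]
Let $d_{vw}=d(s_v,r_w)$ in the \emph{directed model} and $d_{vw}=g(v,w)$ in the
\emph{bidirectional model}. Statements that name no model apply to both.

Fix a path loss exponent $\alpha>0$, a threshold $\beta\geq1$ and a noise level
$N\geq0$. A \emph{power assignment} $P$ gives each link $v$ a power $P_v>0$. A set
$S\subseteq L$ is \emph{feasible} under $P$ if
\begin{equation}\label{E:sinr}
\frac{P_v}{l_v^\alpha}\geq
\beta\Bigl(N+\sum_{w\in S\setminus\{v\}}\frac{P_w}{d_{wv}^\alpha}\Bigr)
\qquad\mbox{for all }v\in S;
\end{equation}
in particular, the distances $d_{wv}$ that occur here must be positive. Subsets of a
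feasible set are feasible. A \emph{schedule} under $P$ is a partition of $L$ into
feasible sets, called \emph{slots}. PC-scheduling asks for the fewest slots over all
$P$. The \emph{mean power assignment} is $M_v=c\,l_v^{\alpha/2}$, with the same $c>0$
for all links.

We take $N=0$ until Section~\ref{S:noise}. We write $\log$ for the binary logarithm.
Inside $O(\cdot)$, the terms $\log n$ and $\log\log\Lambda$ are read as at least~$1$,
and the hidden constants depend only on $\alpha$ and $\beta$.

\subsection{Affectance and Weights}

The \emph{affectance} of $v$ by another link $w$ under $P$ is
$a_w(v)=(P_w/P_v)(l_v/d_{wv})^\alpha$. Thus $S$ is feasible exactly when
$\sum_{w\in S\setminus\{v\}}a_w(v)\leq1/\beta$ for all $v\in S$. The powers cancel in
the product of the two affectances of a pair, so for every $P$,
\begin{equation}\label{E:cancel}
b(u,w):=a_u(w)+a_w(u)\geq\sqrt{a_u(w)\,a_w(u)}
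=\Bigl(\frac{l_ul_w}{d_{uw}d_{wu}}\Bigr)^{\alpha/2}.
\end{equation}
Under mean power we have
\begin{equation}\label{E:mean}
a_v(w)=\bigl(\sqrt{l_vl_w}/d_{vw}\bigr)^\alpha .
\end{equation}
The algorithm uses a symmetric, truncated version of this quantity, the \emph{weight}
\[
\omega(v,w)=\min\bigl\{1,\ \bigl(\sqrt{l_vl_w}/g(v,w)\bigr)^\alpha\bigr\}.
\]
The weight is $1$ when the gap is $0$; in particular $\omega(v,v)=1$.

\subsection{Gaps and Distances}

A small gap does not make both $d_{uw}$ and $d_{wu}$ small, but it controls their
minimum and their product.

\begin{lemma}\label{L:gap}
If $u$ and $w$ are links with gap $g$, then
\[
\min\{d_{uw},d_{wu}\}\leq g+\min\{l_u,l_w\}
\qquad\mbox{and}\qquad
d_{uw}d_{wu}\leq(g+l_u)(g+l_w).
\]
\end{lemma}
\begin{proof}
In the bidirectional model both distances equal $g$. In the directed model, if the gap
is attained by the two senders or by the two receivers, then one of $d_{uw},d_{wu}$ is
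at most $g+l_u$ and the other is at most $g+l_w$. Otherwise one of them equals $g$, the
other is at most $g+l_u+l_w$, and $g(g+l_u+l_w)\leq(g+l_u)(g+l_w)$. \qed
\end{proof}

\section{How Much Can One Link Disturb a Feasible Set?}

We first show that a link $v$ can be replaced by a longer link $u$ lying near it.

\begin{lemma}\label{L:nearest}
Let $u\neq w$ belong to a set that is feasible under $P$. Let $v$ be any link with
$l_v\leq\min\{l_u,l_w\}$ and $g(v,u)\leq g(v,w)$. Then
$\omega(v,w)\leq5^\alpha\,b(u,w)$ in each of the following cases:
\begin{enumerate}
\item[(i)] the model is bidirectional, or $P$ is the mean power assignment;
\item[(ii)] $l_vl_w\leq2l_u^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x=\max\{1,\,g(v,w)/\sqrt{l_vl_w}\}$, so that $\omega(v,w)=x^{-\alpha}$. We must
show that $b(u,w)\geq(5x)^{-\alpha}$. Going from $u$ to $w$ by way of $v$ gives
\[
g:=g(u,w)\leq g(u,v)+l_v+g(v,w)\leq3x\sqrt{l_vl_w}.
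\]

(i) Here $b(u,w)\geq(\sqrt{l_ul_w}/\min\{d_{uw},d_{wu}\})^\alpha$, by~(\ref{E:cancel})
in the bidirectional model and by~(\ref{E:mean}) for mean power. Since $l_v\leq l_u$,
Lemma~\ref{L:gap} gives
$\min\{d_{uw},d_{wu}\}\leq g+\sqrt{l_ul_w}\leq4x\sqrt{l_ul_w}$.

(ii) Here $\sqrt{l_vl_w}$ is at most $\sqrt2\,l_u$ and at most $l_w$. So
Lemma~\ref{L:gap} gives
\[
d_{uw}d_{wu}\leq(g+l_u)(g+l_w)\leq6xl_u\cdot4xl_w\leq(5x)^2\,l_ul_w,
\]
and the claim follows from~(\ref{E:cancel}). \qed
\end{proof}

Define $p=p(P)$ by
\begin{equation}\label{E:p}
p=\begin{cases}
1&\mbox{if the model is bidirectional or $P$ is the mean power assignment,}\\
1+\lfloor\log\log(2\Lambda)\rfloor&\mbox{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{T:core}
Every set $S$ that is feasible under $P$ has a subset $S'$ with $|S'|\geq|S|/2$ such
that
\[
\sum_{w\in S':\ l_w\geq l_v}\omega(v,w)\leq p\,(1+4\cdot5^\alpha/\beta)
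\qquad\mbox{for all }v\in L.
\]
\end{theorem}
\begin{proof}
By feasibility, the average of $\sum_{w\in S\setminus\{u\}}b(u,w)$ over $u\in S$ is at
most $2/\beta$. Let $S'$ consist of the links $u$ for which this sum is at most
$4/\beta$. Then $|S'|\geq|S|/2$.

Fix $v$, and divide the links $w\in S'$ with $l_w\geq l_v$ into $p$ groups as follows.
In the first case of~(\ref{E:p}) they form a single group. Otherwise, for $0\leq i<p$,
group $i$ consists of those with
\[
2^{2^i}\leq2l_w/l_v<2^{2^{i+1}}.
\]
Any two links $u,w$ of such a group satisfy $2l_w/l_v<(2l_u/l_v)^2$, that is,
$l_vl_w<2l_u^2$.

In a nonempty group $T$, choose $u$ with the smallest gap to $v$. In either case
Lemma~\ref{L:nearest} applies to every other $w\in T$, so
\[
\sum_{w\in T}\omega(v,w)\leq1+5^\alpha\sum_{w\in T\setminus\{u\}}b(u,w)
\leq1+4\cdot5^\alpha/\beta .
\]
Summing over the groups proves the theorem. \qed
\end{proof}

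\begin{remark}
The arXiv version of~\cite{hhmw} states a similar bound for the whole set $S$. With
arbitrary powers in an arbitrary metric, passing to a subset is necessary, as the
following example shows; it is not used later. Let $\beta=1$. On the $i$th ray of a star,
$1\leq i<n$, put a unit link pointing towards the center, with its receiver at distance
$(4i)^{1/\alpha}$ from the center. These links are feasible under $P_i=i^{-1/2}$,
because $\sum_{j\neq i}\sqrt{i/j}\,/(4\max\{i,j\})\leq1$. But a unit link $v$ whose
sender is the center has $\sum_i\omega(v,i)=\sum_i1/(4i)\geq\frac14\ln n$, although
$\Lambda=1$.
\end{remark}

\section{Greedy Scheduling with the Mean Power Assignment}

Algorithm~\ref{A:greedy} builds one slot in each round. It is the same for both models,
and it takes $O(n^3)$ arithmetic operations once the weights are computed.

\begin{algorithm}
\caption{Scheduling a set of links with mean power.}\label{A:greedy}
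Set $R\leftarrow L$, and repeat the following round while $R\neq\emptyset$.
\begin{enumerate}
\item Set $A\leftarrow\emptyset$. Scan the links $w\in R$ by non-decreasing length, and
add $w$ to $A$ if $\sum_{v\in A}\omega(v,w)\leq1/(8\beta)$.
\item Let $X=\{w\in A:\ \sum_{v\in A\setminus\{w\}}\omega(v,w)\leq1/(2\beta)\}$.
\item Output $X$ as the next slot and set $R\leftarrow R\setminus X$.
\end{enumerate}
\end{algorithm}

Put $K=32(\beta+4\cdot5^\alpha)$.

\begin{lemma}\label{L:round}
Consider a round that starts with the set $R$ and outputs $X$.
\begin{enumerate}
\item[(a)] Under mean power, $\sum_{v\in X\setminus\{w\}}a_v(w)\leq1/(2\beta)$ for all
$w\in X$.
\item[(b)] If $S\subseteq R$ is feasible under $P$, then $|S|\leq Kp\,|X|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Distinct links $v,w\in X$ have $\omega(v,w)\leq1/(2\beta)<1$, so their weight is not
truncated. As $d_{vw}\geq g(v,w)$, equation~(\ref{E:mean}) gives
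$a_v(w)\leq\omega(v,w)$. Now use the definition of $X$.

(b) By step~1, the unordered pairs of distinct links of $A$ have total weight at most
$|A|/(8\beta)$. So the sums tested in step~2 have average at most $1/(4\beta)$, and
$|X|\geq|A|/2$.

Every $w\in R$ satisfies $\sum_{v\in A:\ l_v\leq l_w}\omega(v,w)>1/(8\beta)$. Indeed, if
$w\notin A$ then $w$ failed the test in step~1, and if $w\in A$ then the sum contains
$\omega(w,w)=1$. Summing over the set $S'$ of Theorem~\ref{T:core}, we get
\[
\frac{|S|}{16\beta}\leq\frac{|S'|}{8\beta}
\leq\sum_{v\in A}\ \sum_{w\in S':\ l_w\geq l_v}\omega(v,w)
\leq2|X|\cdot p\,(1+4\cdot5^\alpha/\beta),
\]
which is the claim. \qed
\end{proof}

\begin{theorem}\label{T:main}
Let $L$ be a set of $n$ links in any metric space, with $\alpha>0$, $\beta\geq1$ and
$N=0$. If $L$ has a schedule with $k$ slots under a power assignment $P$, then
Algorithm~\ref{A:greedy} outputs a schedule under mean power with at most $1+Kpk\ln n$
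slots, where $p$ is given by~(\ref{E:p}).
\end{theorem}
\begin{proof}
The slots are feasible by Lemma~\ref{L:round}(a). In every round, one of the $k$ given
slots contains at least $|R|/k$ links of $R$, so $|X|\geq|R|/(Kpk)$ by
Lemma~\ref{L:round}(b). Hence at most $ne^{-t/(Kpk)}$ links remain after $t$ rounds, and
this is less than $1$ once $t>Kpk\ln n$. \qed
\end{proof}

Taking for $P$ an optimal power assignment, or the mean power assignment, we obtain the
three bounds.

\begin{corollary}\label{C:main}
In any metric space, for fixed $\alpha>0$ and $\beta\geq1$ and with $N=0$,
Algorithm~\ref{A:greedy} with mean power approximates
\begin{enumerate}
\item bidirectional PC-scheduling within a factor $O(\log n)$;
\item directed PC-scheduling within a factor $O(\log n\log\log\Lambda)$;
\item scheduling with fixed mean power, in either model, within a factor $O(\log n)$.
\end{enumerate}
\end{corollary}

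\section{Allowing Ambient Noise}\label{S:noise}

Now let $N>0$. Even a link that is alone in its slot needs $M_v/l_v^\alpha\geq\beta N$.
As in~\cite{tonoyan}, we ask for twice as much:
\begin{equation}\label{E:noise}
M_v/l_v^\alpha\geq2\beta N\qquad\mbox{for all }v\in L.
\end{equation}
For PC-scheduling this is no restriction, since we may choose
$c=2\beta N\max_vl_v^{\alpha/2}$. When the powers are prescribed, it is an assumption on
the input.

\begin{theorem}
If the mean powers satisfy~(\ref{E:noise}), then Theorem~\ref{T:main} and
Corollary~\ref{C:main} hold with noise $N$, with the same algorithm and the same
constants.
\end{theorem}
\begin{proof}
A schedule with noise is also a schedule without noise, and the algorithm does not
depend on $N$. So the bound on the number of slots is unchanged. In a slot output by the
algorithm, the interference term on the right of~(\ref{E:sinr}) is at most half of the
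left side by Lemma~\ref{L:round}(a), and so is the noise term by~(\ref{E:noise}). Hence
the slot is feasible. \qed
\end{proof}

\end{document}
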